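# Third order comparisons for squared Gaussian norms on the sphere – max dominates min

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an $m\times n$ standard Gaussian matrix and $\mathcal X$ a compact set of unit vectors. Stojnic showed that a single interpolation bounds both the maximum and the minimum of $\|Gx\|$ over $\mathcal X$. We ask how these two extremes compare with each other. For the squared norm the answer is exact: for all $m$, $n$, and $\mathcal X$,

$$m-\mathbb E\min_{x\in\mathcal X}\|Gx\|^2\;\le\;\mathbb E\chi_m\cdot\mathbb E\max_{x\in\mathcal X}x^TWx\;\le\;\mathbb E\max_{x\in\mathcal X}\|Gx\|^2-m,$$

where $W$ is a GOE matrix. For finite $\mathcal X$, each inequality is an equality precisely when $\mathcal X$ spans at most two dimensions. Both can be reversed up to a relative error $2(1+\mathbb E\max_{\mathcal X} x^TWx)/\sqrt m$.

The three underlying processes have identically distributed increments, so pairs of points cannot detect the ordering. We interpolate the sign itself and obtain a derivative made of mixed third derivatives weighted by Gram determinants. A lifted version shows that, for every prior on the sphere, a positively spiked Wishart sample carries at least as much information about the spike as a matched spiked Wigner matrix with chi-square signal strength. That matrix in turn carries at least as much as a Wishart sample with the reciprocal spike.

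**Index Terms: Random processes; comparison principles; Wishart and Wigner matrices; lifting.**

## 1 Introduction

This paper concerns a comparison that [1] leaves untouched. There, Stojnic studies $\mathbb E\log\sum_i e^{\beta s\|Gx_i\|}$ for $s=\pm1$ and compares it with a decoupled model. As $\beta\to\infty$, the sign $s=1$ gives a form of Slepian's principle [2] and the sign $s=-1$ a form of Gordon's [3]. The derivative of his interpolation has the same form for both signs, and for his unit norm example the simulated values nearly coincide. It is therefore natural to ask whether the two signs are ordered: does a Gaussian matrix stretch a set at least as much as it shrinks it? For the norm itself there is no universal order (Section 2.5). For the squared norm we show that there is one, on every subset of the sphere, in every dimension, and at every temperature.

The classical comparisons [2, 3, 4] and their extension to Wiener space [5] pair second derivatives of a test function with a difference of covariances or of their random analogues. Comparisons for squared Gaussian and permanental vectors [6, 7] vary the underlying kernel. Here the kernel is fixed, and so is the law of every increment.

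The asymmetry between the two extremes is familiar from the edges of the Wishart spectrum, from asymptotic bounds on restricted isometry constants [8], and from first order formulas for sample covariance matrices [9]. Closest to our left inequality are Tropp's comparisons of extreme eigenvalues with those of a Gaussian matrix [10, 11]. They cover far more general matrices, but concern the full sphere and carry additive errors. Approximating a Wishart matrix by a GOE matrix in total variation requires $m\gg n^3$ [12]. For spiked models, [13] transfers certain asymptotic detection bounds from the Wigner to the Wishart case, and [14] gives approximate computational reductions between the two. To our knowledge, the exact orderings below, for arbitrary sets and priors on the sphere, are new.

Three ideas are borrowed. The soft maximum framework and its lifting come from [1]. Differentiating a Laplace transform and reading principal minors as coefficients of mixed derivatives is Royen's method [6]. The random variance in our interpolation comes from the self-decomposability of the gamma law [15]. The new ingredient is a path along which only third order terms survive.

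The presentation has two parts. Section 2 develops the general principle and its zero temperature limit. Section 3 lifts it and applies it to spiked models.

## 2 General concepts

Let $\mathcal X=\{x_1,\dots,x_l\}\subset S^{n-1}$ and $q_{ij}=x_i^Tx_j$. Let $G\in\mathbb R^{m\times n}$ and $\Gamma\in\mathbb R^{n\times n}$ have i.i.d. standard normal entries, and let $W=(\Gamma+\Gamma^T)/\sqrt2$. Random objects introduced separately are independent. Set

$$S_i=\tfrac12\left(\|Gx_i\|^2-m\right),\qquad Y_i=\tfrac12x_i^TWx_i,\qquad\text{so that}\qquad \mathbb EY_iY_j=\tfrac12q_{ij}^2 .$$

For $\beta>0$ and weights $\pi_i>0$ let

$$F_\beta(z)=\frac1\beta\log\sum_{i=1}^l\pi_ie^{\beta z_i}.$$

We want to compare $\mathbb EF_\beta(S)$ with $\mathbb EF_\beta(-S)$.

More generally, call a smooth $F:\mathbb R^l\to\mathbb R$ *admissible* if its derivatives of orders $0$ to $3$ grow at most polynomially and $F(z+u\mathbf 1)=F(z)+\mu u$ for all $z,u$ and some constant $\mu$. Call it *invariant* if, in addition, $\mu=0$. The function $F_\beta$ is admissible.

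Our interpolation uses a random variance. Take a Poisson process on $(0,\infty)$ with intensity $\frac m2\frac{du}u$, and attach to each point $u$ an independent $\chi_2^2$ variable $\eta_u$. For $0\le\theta'\le\theta$, let $V(\theta',\theta)$ be the sum of $u\eta_u$ over the points in $(\theta',\theta]$. For $\operatorname{Re}y\ge0$,

$$\mathbb Ee^{-yV(\theta',\theta)/2}=\exp\left(\frac m2\int_{\theta'}^{\theta}\Big(\frac1{1+uy}-1\Big)\frac{du}u\right)=\frac{(1+\theta'y)^{m/2}}{(1+\theta y)^{m/2}}.\tag{1}$$

In particular $V(\theta,\theta)=0$ and $V(\theta',\theta)\le V(0,\theta)\sim\theta\chi_m^2$. We also need

$$V^+(\theta',\theta)=V(\theta',\theta)+\theta'\chi_2^2 ,$$

whose transform is (1) divided by $1+\theta'y$.

For $t\in[-1,1]$ write $V_t=V(t^2,1)$ and $V_t^+=V^+(t^2,1)$, and define

$$z(t)=tS+\sqrt{V_t}\,Y,\qquad z^+(t)=tS+\sqrt{V_t^+}\,Y,\qquad \psi(t)=\mathbb EF(z(t)).\tag{2}$$

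Then $\psi(\pm1)=\mathbb EF(\pm S)$ and $\psi(0)=\mathbb EF(\chi_mY)$. We compute $\psi'$ first for exponential functions.

### 2.1 Handling the exponentials

For $\lambda\in\mathbb C^l$ put

$$A=\sum_i\lambda_ix_ix_i^T,\qquad e_1=\operatorname{tr}A=\sum_i\lambda_i,\qquad e_2=\tfrac12\left(e_1^2-\operatorname{tr}A^2\right).$$

For $v\ge0$,

$$\mathbb Ee^{\sqrt v\,\lambda^TY}=e^{v\operatorname{tr}A^2/4}=e^{ve_1^2/4}\,e^{-ve_2/2}.\tag{3}$$

Suppose that $I-t\operatorname{Re}A$ is positive definite, and let $R=(I-tA)^{-1}$. The usual Gaussian integrals give

$$D(t)\triangleq\mathbb Ee^{\frac t2\operatorname{tr}(AG^TG)}=\det(I-tA)^{-m/2},\qquad \mathbb E\left[G^TG\,e^{\frac t2\operatorname{tr}(AG^TG)}\right]=mD(t)R.\tag{4}$$

Hence $D'(t)=\frac m2D(t)\operatorname{tr}(AR)$. Now introduce

$$N=A^3-e_1A^2+e_2A .$$

Expanding both sides shows that

$$(1-te_1+t^2e_2)A-t^2N=A(I+tA-te_1I)(I-tA).$$

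Multiply by $R$ and take the trace. The right side becomes $e_1+t\operatorname{tr}A^2-te_1^2=e_1-2te_2$, and so

$$(1-te_1+t^2e_2)\operatorname{tr}(AR)-e_1+2te_2=t^2\operatorname{tr}(NR).\tag{5}$$

### 2.2 Handling $N$

For a triple $T=(i,j,k)$ let $X_T=[x_i\ x_j\ x_k]$, $Q_T=X_T^TX_T$, and $\Delta_T=\det Q_T\ge0$. Let $P_T$ be the orthogonal projection onto the span of the three vectors. Then

$$\Delta_TP_T=X_T\operatorname{adj}(Q_T)X_T^T.\tag{6}$$

For singular $Q_T$ both sides vanish, because $Q_T\operatorname{adj}(Q_T)=0$ implies $X_T\operatorname{adj}(Q_T)=0$.

The diagonal entries of $\operatorname{adj}(Q_T)$ have the form $1-q_{jk}^2$, and the off-diagonal ones have the form $q_{ik}q_{kj}-q_{ij}$. Summing (6) over all ordered triples and relabeling gives

$$\frac16\sum_{i,j,k}\lambda_i\lambda_j\lambda_k\Delta_{ijk}P_{ijk}=\sum_{i,j,k}\lambda_i\lambda_j\lambda_k\left[\tfrac12(1-q_{jk}^2)x_ix_i^T+(q_{ik}q_{kj}-q_{ij})x_ix_j^T\right]=e_2A+A^3-e_1A^2 .$$

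Triples with a repeated index contribute nothing on the left. From now on $\sum_T$ runs over $i<j<k$, and we write $\lambda_T=\lambda_i\lambda_j\lambda_k$ and $\partial_T=\partial_i\partial_j\partial_k$. We have shown that $N=\sum_T\lambda_T\Delta_TP_T$. Together with (4), this gives

$$mD(t)\operatorname{tr}(NR)=\sum_T\Delta_T\,\mathbb E\left[\|GP_T\|_F^2\,\lambda_T\,e^{\frac t2\operatorname{tr}(AG^TG)}\right].\tag{7}$$

### 2.3 Connecting the pieces

Take $F(z)=e^{\lambda^Tz}$ with $\lambda=\mathrm i\omega$, $\omega\in\mathbb R^l$, and $\sum_i\omega_i=0$. Then $e_1=0$ and $e_2=\frac12\|\sum_i\omega_ix_ix_i^T\|_F^2\ge0$. By (1), (3), and (4),

$$\psi(t)=D(t)\,\frac{(1+t^2e_2)^{m/2}}{(1+e_2)^{m/2}} .$$

Differentiating and using (5),

$$\psi'(t)=\frac m2\psi(t)\left[\operatorname{tr}(AR)+\frac{2te_2}{1+t^2e_2}\right]=\frac{t^2}2\cdot mD(t)\operatorname{tr}(NR)\cdot\frac{(1+t^2e_2)^{m/2-1}}{(1+e_2)^{m/2}} .$$

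The last fraction equals $\mathbb E\exp(\sqrt{V_t^+}\,\lambda^TY)$. Since $\partial_TF=\lambda_TF$, (7) yields

$$\psi'(t)=\frac{t^2}2\sum_T\Delta_T\,\mathbb E\left[\|GP_T\|_F^2\;\partial_TF(z^+(t))\right].\tag{8}$$

We extend (8), in its integrated form, to every admissible $F$. Subtracting $\mu z_l$ changes neither side, so we may assume that $F(z)=f(z_1-z_l,\dots,z_{l-1}-z_l)$. If $f$ has compact support, Fourier inversion writes $F$ as an integral of the above exponentials against a Schwartz function, and Fubini's theorem applies.

In general, multiply $f$ by smooth cutoffs of growing radius. The derivatives of orders $0$ to $3$ converge pointwise under a common polynomial bound. The moments of $G$, $z(t)$, and $z^+(t)$ are bounded uniformly in $t$, so dominated convergence applies. Finally, $V_t^+$ is continuous in probability. The right side of (8) is therefore continuous in $t$, and (8) holds pointwise.

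We record the outcome.

**Theorem 1.** *Let $m,n\ge1$, let $x_1,\dots,x_l\in S^{n-1}$, and let $F$ be admissible. Then the function $\psi$ in (2) satisfies (8) on $[-1,1]$. If $\partial_i\partial_j\partial_kF\ge0$ for all distinct $i,j,k$, then $\psi$ is nondecreasing, and*

$$\mathbb EF(-S)\le\mathbb EF(\chi_mY)\le\mathbb EF(S).\tag{9}$$

*If the $x_i$ span at most two dimensions, then $\psi$ is constant for every admissible $F$.*

*Proof.* Formula (8) was derived above. Its coefficients are nonnegative, and they all vanish when the span has dimension at most two. ∎

Applied to pairs, the last assertion says that $S_i-S_j$, $S_j-S_i$, and $\chi_m(Y_i-Y_j)$ have the same law.

For $F=F_\beta$, let $p_i=\partial_iF_\beta(z^+(t))$ be the Gibbs weights, and let $\langle\cdot\rangle$ denote the average over independent indices $i,j,k$ drawn from $p$.

**Corollary 1.** *In the setting of Theorem 1 with $F=F_\beta$,*

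$$\psi'(t)=\frac{\beta^2t^2}6\,\mathbb E\left\langle\Delta_{ijk}\|GP_{ijk}\|_F^2\right\rangle\ge0 .\tag{10}$$

*Thus (9) holds. Both of its inequalities are strict if $\mathcal X$ spans at least three dimensions.*

*Proof.* For distinct indices, $\partial_i\partial_j\partial_kF_\beta=2\beta^2p_ip_jp_k>0$. ∎

### 2.4 $\beta\to\infty$

For a nonempty compact $\mathcal X\subset S^{n-1}$ define

$$L=m-\mathbb E\min_{\mathcal X}\|Gx\|^2,\qquad U=\mathbb E\max_{\mathcal X}\|Gx\|^2-m,\qquad w=\mathbb E\max_{\mathcal X}x^TWx,\qquad M=w\,\mathbb E\chi_m .$$

For now let $\mathcal X$ be finite, $\pi_i=1$, and $F=F_\beta$. As $\beta\to\infty$, the values $2\psi(-1)$, $2\psi(0)$, and $2\psi(1)$ converge to $L$, $M$, and $U$. Hence $L\le M\le U$. We next determine when the gaps vanish and how large they can be.

#### 2.4.1 The case of equality

Suppose that $\mathcal X$ spans at least three dimensions. After removing duplicates, the matrices $x_ix_i^T$ are the vertices of a polytope, since they have equal Frobenius norms. This polytope has dimension at least two.

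Some two-dimensional face contains vertices coming from linearly independent $x_i,x_j,x_k$. Otherwise the vectors of each such face would span a plane, and two faces with a common edge would give the same plane. Any two of these faces are joined by a chain of faces with common edges, because the graphs of a polytope and of its vertex figures are connected. All of $\mathcal X$ would then lie in one plane.

Choose a symmetric $H_0$ such that $x_r^TH_0x_r$ is maximal exactly on the vertices of this face. The equations $x_i^THx_i=x_j^THx_j=x_k^THx_k$ define a subspace of codimension two among symmetric matrices. On this subspace all vertices of the face tie. On a small ball around $H_0$ within the subspace they remain maximal.

Now $z_r^+(t)=x_r^THx_r$ with $H=\frac t2(G^TG-mI)+\frac12\sqrt{V_t^+}\,W$. If $H$ is within Frobenius distance $1/\beta$ of the small ball, then $p_i,p_j,p_k\ge e^{-2}/l$. Given $G$ and $V_t^+>0$, the matrix $H$ has a positive continuous density. Consequently

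$$\liminf_{\beta\to\infty}\beta^2\,\mathbb E_W[p_ip_jp_k]>0 .$$

Integrating (10) over $[-1,0]$ and over $[0,1]$ and applying Fatou's lemma gives $L<M<U$.

#### 2.4.2 Reversing the comparison

Set $d_{ij}=1-q_{ij}^2$ and $r_{ij}=\|G(x_ix_i^T-x_jx_j^T)\|_F^2$. We first show that any three unit vectors satisfy

$$\Delta_{123}\|GP_{123}\|_F^2\le\sum_{\rm cyclic}r_{12}\,(d_{13}+d_{23}-d_{12}).\tag{11}$$

It suffices to treat one row $g^T$ of $G$. Let $v_i=g^Tx_i$, $Q=Q_{123}$, and $\Delta=\det Q$. By (6), the left side is $v^T\operatorname{adj}(Q)v$. Since $r_{12}=v_1^2+v_2^2-2q_{12}v_1v_2$, the right side is $v^TBv$, where

$$B_{11}=2d_{23},\qquad B_{12}=-q_{12}(d_{13}+d_{23}-d_{12}),$$

and the other entries follow by permuting indices.

Let $K$ be the symmetric matrix with zero diagonal and $(K_{23},K_{13},K_{12})=(v_1,v_2,v_3)$. Then

$$\operatorname{tr}\left(\operatorname{adj}(Q)KQK\right)=v^T\left(B-\operatorname{adj}Q+\Delta I\right)v .$$

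Indeed, on both sides the coefficient of $v_1^2$ is $d_{23}+\Delta$, and the coefficient of $2v_1v_2$ is $q_{12}(q_{13}^2+q_{23}^2-q_{12}^2)-q_{13}q_{23}$. If $\Delta>0$, the left side equals

$$\Delta\|Q^{1/2}KQ^{-1/2}\|_F^2\ge\Delta\operatorname{tr}K^2=2\Delta\|v\|^2 .$$

Thus $B\succeq\operatorname{adj}Q$. By continuity this also holds for singular $Q$, and (11) follows.

From (10) and (11),

$$\psi'(t)\le\frac{\beta^2t^2}2\,\mathbb E\left\langle r_{ij}(d_{ik}+d_{jk}-d_{ij})\right\rangle .\tag{12}$$

We remove the two powers of $\beta$ by two Gaussian integrations by parts. The first is in $W$:

$$\mathbb E_W\left[(Y_i+Y_j)p_ip_j\right]=\beta\sqrt{V_t^+}\;\mathbb E_W\Big[p_ip_j\sum_kp_k(d_{ik}+d_{jk}-d_{ij})\Big].$$

With $Y^*=\max(0,Y_1,\dots,Y_l)$, it turns (12) into

$$\psi'(t)\le\beta t^2\,\mathbb E\left[(V_t^+)^{-1/2}\,Y^*\langle r_{ij}\rangle\right].\tag{13}$$

The second is in $G$. We have

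$$\mathbb E_G[S_ip_i]=\tfrac12\mathbb E_G\operatorname{tr}\left[(Gx_ix_i^T)^T\nabla_Gp_i\right],\qquad \nabla_Gp_i=\beta t\,p_i\sum_jp_j\,G(x_ix_i^T-x_jx_j^T).$$

Summing over $i$ and symmetrizing gives $\mathbb E_G\langle S_i\rangle=\frac{\beta t}4\mathbb E_G\langle r_{ij}\rangle$. Hence, for any fixed $W$ and $V_t^+$, the quantity $\beta|t|\,\mathbb E_G\langle r_{ij}\rangle$ is at most $2U$ if $t>0$ and at most $2L$ if $t<0$. Moreover,

$$\mathbb EY^*\le\frac w2+\mathbb E\max(0,-Y_1)\le\frac{w+1}2 .$$

Therefore (13) gives

$$\psi'(t)\le(w+1)\,|t|\,\mathbb E(V_t^+)^{-1/2}\times\begin{cases}U,&t>0,\\ L,&t<0.\end{cases}\tag{14}$$

It remains to integrate in $t$. By (1), for $y>0$,

$$\int_0^1t\,\mathbb Ee^{-yV_t^+/2}\,dt=\frac{1-(1+y)^{-m/2}}{my}=\frac1{2m}\,\mathbb E\int_0^{\chi_m^2}e^{-yv/2}\,dv .$$

The function $v^{-1/2}$ is a positive mixture of the functions $e^{-yv/2}$, so

$$\int_0^1t\,\mathbb E(V_t^+)^{-1/2}\,dt=\frac{\mathbb E\chi_m}m\le\frac1{\sqrt m}.\tag{15}$$

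The next theorem collects these results.

**Theorem 2.** *Let $m,n\ge1$, let $\mathcal X\subset S^{n-1}$ be nonempty and compact, and put $\varepsilon=2(w+1)/\sqrt m$. Then*

$$L\le M\le U,\qquad U-M\le\varepsilon U,\qquad M-L\le\varepsilon L.\tag{16}$$

*If $\mathcal X$ spans at most two dimensions, then $L=M=U$. If $\mathcal X$ is finite and spans at least three, then $L<M<U$.*

*Proof.* For finite $\mathcal X$, use Theorem 1, Corollary 1, and Section 2.4.1. Then integrate (14) with the help of (15) and let $\beta\to\infty$. For compact $\mathcal X$, pass to the limit along increasing finite subsets with dense union. ∎

In particular,

$$\mathbb E\min_{\mathcal X}\|Gx\|^2+\mathbb E\max_{\mathcal X}\|Gx\|^2\ge2m,$$

so every upper bound for the expected maximum yields a lower bound for the expected minimum. For $k$-sparse unit vectors, the expected lower restricted isometry constant of $G/\sqrt m$ is at most the expected upper one, for all $k,m,n$. For $\mathcal X=\{\pm1/\sqrt n\}^n$, the Sherrington–Kirkpatrick ground state energy, scaled by $\mathbb E\chi_m$, lies between the centered ground state energies of the negative and positive Gaussian Hopfield models at every finite size.

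The order of $\varepsilon$ cannot be improved in general. Take $\mathcal X=S^{n-1}$ with $n\to\infty$ and $n/m\to\alpha\in(0,1)$. The classical limits of the extreme eigenvalues give $U/M\to1+\sqrt\alpha/2$ and $L/M\to1-\sqrt\alpha/2$, while $\varepsilon\to4\sqrt\alpha$.

**Numerical values.** For $m=2$ and $l$ orthonormal vectors, the variables $\frac12\|Gx_i\|^2$ are independent standard exponentials. Thus $L=2(1-1/l)$ and $U=2\sum_{i=2}^l1/i$, while $M$ is $\sqrt\pi$ times the expected maximum of $l$ independent standard normals. The three quantities separate as soon as a third direction appears.

| $l$ | $L$ | $M$ | $U$ |
|---|---|---|---|
| 2 | 1.000 | 1.000 | 1.000 |
| 3 | 1.333 | 1.500 | 1.667 |
| 5 | 1.600 | 2.061 | 2.567 |
| 10 | 1.800 | 2.727 | 3.858 |

### 2.5 Moving away from the square or from the unit sphere

Neither restriction can simply be dropped.

Without the square there is no universal order. For $\mathcal X=S^1$, the sum $\max\|Gx\|+\min\|Gx\|$ is the nuclear norm of $G$. It is almost surely smaller than the sum of the two column norms, so its mean is below $2\,\mathbb E\chi_m$. For a sufficiently large orthonormal set, the mean of the same sum is above $2\,\mathbb E\chi_m$. On the other hand, both extremes are 1-Lipschitz in $G$ and so have variance at most one. Theorem 2 therefore gives

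$$\left(\mathbb E\min_{\mathcal X}\|Gx\|\right)^2+\left(\mathbb E\max_{\mathcal X}\|Gx\|\right)^2\ge2m-2 .$$

Off the sphere, the natural centering is $S_i=\frac12(\|Gx_i\|^2-m\|x_i\|^2)$. Take $n=1$, $\mathcal X=\{0,1,-1\}$, and $\pi_i=1$. Expanding $\log(1+2e^u)$ at zero gives

$$\mathbb EF_\beta(S)-\mathbb EF_\beta(-S)=-\tfrac2{81}m\beta^2+O_m(\beta^4),$$

so (9) fails for small $\beta$.

## 3 Lifting

The lifting of [1] replaces the logarithm of the partition function by a power $c$, and the direction of the comparison is then decided by the sign of $c(1-c)$. Our principle can also be lifted. The two signs now need different temperatures, and the deciding factor is $c(c-1)(c-2)$.

Let $x_1,\dots,x_l$ be unit vectors. Fix $a,b>0$ and set

$$c=\frac1a-\frac1b,\qquad \theta_t=\frac{t^2}{1-ct},\qquad t\in[-b,a].$$

On this interval $1-ct$ lies between $a/b$ and $b/a$. Also $ab(1-ct)-t^2=(a-t)(t+b)$. Thus $0\le\theta_t\le ab$, with $\theta_t=ab$ at both endpoints. In this section let $V_t=V(\theta_t,ab)$, $V_t^+=V^+(\theta_t,ab)$, and

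$$\zeta_i(t)=\tfrac t2\|Gx_i\|^2+\sqrt{V_t}\,Y_i,\qquad \zeta_i^+(t)=\tfrac t2\|Gx_i\|^2+\sqrt{V_t^+}\,Y_i .$$

Call $F$ *$c$-admissible* if $F(z)=f(z)\sum_je^{cz_j}$ with $f$ invariant. The lifted interpolating function is

$$\psi_*(t)=(1-ct)^{m/2}\,\mathbb E\left[e^{-c^2V_t/4}F(\zeta(t))\right].\tag{17}$$

The normalization is chosen so that

$$\rho_j(t)=(1-ct)^{m/2}e^{-c^2V_t/4}e^{c\zeta_j(t)}\tag{18}$$

is a probability density. Under this change of measure $V_t$ keeps its law, the rows of $G$ have covariance $I+\frac{ct}{1-ct}x_jx_j^T$, and $W$ is shifted by $c\sqrt{V_t}\,x_jx_j^T$. The same holds with $V_t^+$ in place of $V_t$.

### 3.1 Computing the derivative

Take $F(z)=e^{\lambda^Tz}$ with $\lambda_i=c\delta_{ij}+\mathrm i\omega_i$, $\omega\in\mathbb R^l$, and $\sum_i\omega_i=0$. Then

$$e_1=c,\qquad \operatorname{Re}e_2=\tfrac12\Big\|\sum_i\omega_ix_ix_i^T\Big\|_F^2\ge0,\qquad I-t\operatorname{Re}A=I-ct\,x_jx_j^T\succ0 .$$

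So (1), (3), and (4) apply and give

$$\psi_*(t)=(1-ct)^{m/2}D(t)\,\frac{(1+\theta_te_2)^{m/2}}{(1+ab\,e_2)^{m/2}} .$$

Since $(1-ct)(1+\theta_te_2)=1-te_1+t^2e_2$, identity (5) yields

$$\frac{\psi_*'(t)}{\psi_*(t)}=\frac m2\left[\operatorname{tr}(AR)+\frac{2te_2-e_1}{1-te_1+t^2e_2}\right]=\frac{\theta_t}2\cdot\frac{m\operatorname{tr}(NR)}{1+\theta_te_2}.$$

The last denominator again turns $V_t$ into $V_t^+$. By (7),

$$\psi_*'(t)=\frac{\theta_t}2(1-ct)^{m/2}\sum_T\Delta_T\,\mathbb E\left[\|GP_T\|_F^2\,e^{-c^2V_t^+/4}\,\partial_TF(\zeta^+(t))\right].\tag{19}$$

Now let $F=e^{cz_j}f$ with $f$ invariant. The expectations in (17) and (19) are then expectations of polynomially bounded functions under the tilted laws described after (18). These laws are continuous in $t$, and their moments are bounded uniformly on $[-b,a]$. The Fourier and cutoff argument of Section 2.3, applied to $f$, therefore proves (19) for this $F$. Summing over $j$ covers every $c$-admissible function.

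**Theorem 3.** *Let $x_1,\dots,x_l\in S^{n-1}$, $a,b>0$, and $c=1/a-1/b$, and let $F$ be $c$-admissible. Then $\psi_*$ satisfies (19) on $[-b,a]$. It is nondecreasing if all $\partial_TF\ge0$, nonincreasing if all $\partial_TF\le0$, and constant if the $x_i$ span at most two dimensions.*

*Proof.* Each assertion can be read off from (19). ∎

**Corollary 2.** *In the setting of Theorem 3, let $\pi_i>0$ and $V=ab\chi_m^2$. If $0<c<1$ or $c>2$, then*

$$\left(\frac ba\right)^{m/2}\mathbb E\Big(\sum_i\pi_ie^{-\frac b2\|Gx_i\|^2}\Big)^c\le\mathbb E\Big[e^{-c^2V/4}\Big(\sum_i\pi_ie^{\sqrt VY_i}\Big)^c\Big]\le\left(\frac ab\right)^{m/2}\mathbb E\Big(\sum_i\pi_ie^{\frac a2\|Gx_i\|^2}\Big)^c .$$

*Both inequalities are reversed if $c<0$ or $1<c<2$. Both are equalities if $c\in\{0,1,2\}$.*

*Proof.* Let $Z=\sum_i\pi_ie^{z_i}$ and $p_i=\pi_ie^{z_i}/Z$. The function $Z^c/\sum_je^{cz_j}$ is bounded with bounded derivatives, so $Z^c$ is $c$-admissible. Moreover $\partial_TZ^c=c(c-1)(c-2)Z^cp_ip_jp_k$. Evaluate $\psi_*$ at $-b$, $0$, and $a$. ∎

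At $c=2$, the equality of the outer terms is the known fact that the second moment of the spiked Wishart likelihood ratio does not depend on the sign of the spike [13].

### 3.2 $\beta\to\infty$

From now on fix $\kappa>1$ and take $a=1-1/\kappa$ and $b=\kappa-1$. Then $c=1$ and

$$V=\frac{(\kappa-1)^2}{\kappa}\,\chi_m^2 .$$

For $\beta>1$ the function $F(z)=\left(\sum_i(\pi_ie^{z_i})^\beta\right)^{1/\beta}$ is 1-admissible. With probability weights $p_i\propto(\pi_ie^{z_i})^\beta$,

$$\partial_TF=(\beta-1)(2\beta-1)F\,p_ip_jp_k\ge0 .$$

As $\beta\to\infty$, $F$ decreases to $\max_i\pi_ie^{z_i}$. Hence

$$t\mapsto\mathbb E\max_i\pi_i\rho_i(t)\quad\text{is nondecreasing on }[-b,a].\tag{20}$$

With equal weights this is the lifted form of $L\le M\le U$:

$$\kappa^{m/2}\,\mathbb Ee^{-\frac{\kappa-1}2\min_{\mathcal X}\|Gx\|^2}\le\mathbb Ee^{\frac{\sqrt V}2\max_{\mathcal X}x^TWx-\frac V4}\le\kappa^{-m/2}\,\mathbb Ee^{\frac{\kappa-1}{2\kappa}\max_{\mathcal X}\|Gx\|^2}.$$

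### 3.3 $c=1$ – a comparison of spiked models

Let a unit vector $x$ be drawn from a prior $\pi$, and put $\Sigma_x=I+(\kappa-1)xx^T$. Consider three ways of observing it:

- $\mathcal E_+$: $m$ independent samples from $N(0,\Sigma_x)$, the positively spiked Wishart model.
- $\mathcal E_0$: the pair $(V,\;W+\sqrt V\,xx^T)$, a spiked Wigner model with known random strength.
- $\mathcal E_-$: $m$ independent samples from $N(0,\Sigma_x^{-1})$, the negatively spiked Wishart model.

Let $\mathcal I_+,\mathcal I_0,\mathcal I_-$ be the mutual informations between $x$ and the respective observations. By (18), the densities of the three observations given $x=x_j$, relative to the unspiked laws, are $\rho_j(a)$, $\rho_j(0)$, and $\rho_j(-b)$.

**Corollary 3.** *For all $m,n\ge1$, all $\kappa>1$, and every prior on $S^{n-1}$,*

$$\mathcal I_-\le\mathcal I_0\le\mathcal I_+ .$$

*For a finitely supported prior, each inequality is strict exactly when the support spans at least three dimensions, and the optimal probabilities of identifying $x$ are ordered in the same way.*

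*Proof.* First let $\pi$ have finite support. The optimal probability of identification is the quantity in (20). The conditional entropy of $x$ given the observation is $\psi_*(t)$ for

$$F(z)=Z\log Z-\sum_i\pi_ie^{z_i}\log(\pi_ie^{z_i})=-Z\sum_ip_i\log p_i ,$$

with $Z$ and $p_i$ as in Corollary 2. This $F$ is 1-admissible, since $\log p_i$ has linear growth and bounded derivatives. It satisfies $\partial_TF=-Zp_ip_jp_k<0$. By (19), the conditional entropy is strictly decreasing in $t$ if some $\Delta_T>0$, and is constant otherwise.

For a general prior, fix one of the three models. Write $\rho_x$ for its density and $\bar\rho=\int\rho_x\,d\pi(x)$. Then

$$\mathcal I=\mathbb E[\rho_x\log\rho_x]-\mathbb E[\bar\rho\log\bar\rho],$$

where the first term is the same for all $x$. Approximate $\pi$ weakly by finitely supported priors. The mixtures $\bar\rho$ converge pointwise. For small $\delta>0$, Jensen's inequality gives $\mathbb E\bar\rho^{1+\delta}\le\mathbb E\rho_x^{1+\delta}<\infty$, uniformly in the prior. By uniform integrability the mutual informations converge, and the inequalities pass to the limit. ∎

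By Theorem 3, any two candidate spikes are exactly equally hard to distinguish in the three models: their likelihood ratio has the same law in each. No pairwise divergence can therefore reveal the ordering in Corollary 3.

## 4 Conclusion

On the unit sphere, the two signs in front of $\|Gx\|^2$ are the endpoints of one monotone path, with a chi-scaled GOE process at its center. The law of every increment is constant along this path, and all change comes from linearly independent triples. This gives an exact ordering of free energies and of expected extremes, its equality cases for finite sets, and a reverse estimate whose order cannot be improved in general. After lifting, the same identity orders the moments of the partition function and the information in three spiked models.

We have not proved a lower bound on $U-L$ beyond strict positivity for finite sets that span at least three dimensions. Theorem 2 gives $U-L\le6w(w+1)$ whenever $\varepsilon\le1/2$. It remains open whether $U-L$ is always at least a constant multiple of $w^2$ once $w$ is large.

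## References

[1] M. Stojnic. Generic and lifted probabilistic comparisons – max replaces minmax. arXiv:1612.08506, 2016.

[2] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

[3] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[4] J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.* 55, 1986.

[5] I. Nourdin, G. Peccati, and F. Viens. Comparison inequalities on Wiener space. arXiv:1306.2430, 2013.

[6] T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028, 2014.

[7] Q. Ding and V. Anantharam. The density formula approach for non-reversible isomorphism theorems, with applications. arXiv:2503.12859, 2025.

[8] J. D. Blanchard, C. Cartis, and J. Tanner. Compressed sensing: how sharp is the restricted isometry property? *SIAM Review* 53, 2011.

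[9] Q. Han. Exact spectral norm error of sample covariance. arXiv:2207.13594, 2022.

[10] J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.

[11] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

[12] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49, 2016.

[13] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. arXiv:1807.00891, 2018.

[14] G. Bresler and A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802, 2025.

[15] A. J. Lawrance. The innovation distribution of a gamma distributed autoregressive process. *Scand. J. Statist.* 9, 1982.
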